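# The Capacity of Kernel Memory at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel memory of Nowicki and Siegelmann can store any number m of patterns in a fixed dimension n. This paper asks how many it can recall from noisy cues when every update carries a small error. We consider random binary or Gaussian patterns and cues with a fixed correlation ρ to a pattern. The kernel is any bounded positive semidefinite kernel chosen before the patterns, the weights are bounded, the hidden activation is smooth at zero, and the output activation is arbitrary. Suppose the updates have worst-case errors of size $\rho^k$, where $1\ll k\ll n$, and fix θ > 0. If $m\ge(n/k)^{(1+\theta)k}$, recall fails even after $\min(m,e^n)^{\Omega(1)}$ iterations. If $m\le(n/k)^{(1-\theta)k}$ and the patterns are binary, a polynomial kernel recalls in one step. Under independent Gaussian errors, polynomial time, weights and precision allow at most $\exp(O(\log^2n))$ patterns. The proof rests on a new inequality that extends lower bounds for locality-sensitive hashing from partitions to arbitrary feature maps.

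## Introduction

An attractor memory is useful because its dynamics carries a corrupted cue back to a stored pattern [1]. A biological or analog circuit has to do this with bounded synapses [2], imprecise neurons and limited time.

Nowicki and Siegelmann [3] moved the pseudoinverse learning rule into the feature space of a kernel. Their Theorem 1 stores any number of patterns, their Proposition 1 bounds the weights for separated patterns, and their Theorem 3 estimates the attraction radius. They also report basins that resemble Voronoi cells. One might therefore hope that a well-chosen kernel, iterated long enough, corrects a fixed level of noise at very high load.

We show how far this is possible. For random binary patterns and bounded weights, we find the exact exponent of the capacity as a function of the worst-case precision. The converse holds for every kernel fixed in advance, with no assumption of symmetry, continuity or finite feature dimension. It allows a number of iterations that is a power of the load, up to exponential loads.

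The obstruction is created by the learning rule. A new pattern influences the network only through the part of its feature vector that is orthogonal to all the other patterns. At high load, no state that can be computed from the cue has a noticeable inner product with that part. The network then behaves as if the pattern had never been stored.

### High-Capacity and Kernel Memories

Interactions of fixed higher order give polynomial capacity [4,5], and the pseudoinverse rule was applied to them in [6]. Our matching network is of this kind, with growing order. Exponential interactions give exponential capacity [7–9]. The closest earlier trade-off is that of Chiueh and Goodman [7], who found the capacity of their exponential model to be proportional to its dynamic range. Their result concerns one particular network.

Iatropoulos, Brea and Gerstner [10] developed a general theory of kernel memories. They obtained exponential capacity for the interpolation rule in a limit where the kernel is the indicator of a ball. That limit is not positive semidefinite, and our results show that this is essential to its robustness. For a related model, Tamamori [11] observed numerically that recall collapses well before the patterns cease to be separable. We know of no earlier capacity bound that covers iterated recall with an arbitrary kernel.

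### Hashing and Expansion

Motwani, Naor and Panigrahy [12] showed that a fine partition of the cube rarely keeps a point and its noisy copy together; see also [13,14]. We replace the cells by nearly orthogonal vectors and find how small an inner product can survive. Our proof uses powers of a random walk, as in Arora, Barak and Steurer [15]. The comparison with a network that lacks one pattern is a hybrid argument in the style of [16].

### Organization

We first define the network and its errors. We then state the lower bound, the inequality behind it and a matching construction, and we derive the capacity. The proofs are in Materials and Methods.

## Results and Discussion

### 2.1 Kernel Memory with Errors

Fix $\rho\in(0,1)$. The patterns $\xi_1,\dots,\xi_m\in\mathbb R^n$ are independent, and the cue y is a noisy copy of $\xi_1$. We treat two cases.

- **Binary patterns** are uniform on $\{\pm n^{-1/2}\}^n$. The cue flips each sign independently with probability $(1-\rho)/2$.
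- **Gaussian patterns** have law $N(0,I/n)$. The cue is $y=\rho\xi_1+\sqrt{1-\rho^2}\,\xi'$, with $\xi'$ an independent vector of the same law.

The kernel is $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$, where φ is a Borel map into the unit ball of a separable Hilbert space. It may depend on every parameter of the problem, but not on the patterns.

Put $S_{ij}=K(\xi_i,\xi_j)$ and $z_j(x)=K(\xi_j,x)$. With an error $e_t$ added at each step, the layered network of [3, Section 2.3] is

$$\zeta(x)=S^{-1}z(x),\qquad F(x)=\sum_{j=1}^m\xi_j\,f(\zeta_j(x)),\qquad x_{t+1}=g\big(F(x_t)+e_t\big),\qquad x_0=y.\tag{1}$$

The output activation g is any fixed Borel map, such as the identity, a sigmoid or the sign.

**Definition 1.** *Let $A\ge1$. The hidden activation f is A-regular if it is locally Lipschitz, $f(0)=0$, and for some $|a_0|\le A$ we have $|f'(s)-a_0|\le A|s|$ almost everywhere.*

The identity is 1-regular. Smooth sigmoids through the origin with bounded second derivative, and ramps with a dead zone, are regular for a suitable A.

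**Definition 2.** *Let $W\ge1$ and $r=\frac14\sqrt{1-\rho^2}$. Recall within T steps with weight bound W is the event that $\|S^{-1}\|\le W$ and $|x_t-\xi_1|\le r$ for some $1\le t\le T$.*

This is a weak requirement, since the state only has to pass near the pattern once. For the piece-wise Mercer kernels of [3], the proof of Proposition 1 there gives $W=1/\mu$ whenever the patterns are separated.

### 2.2 A Lower Bound for Iterated Recall

**Theorem 1.** *There are $C,c>0$, depending only on ρ, with the following property. Consider network (1) with binary or Gaussian patterns and an A-regular hidden activation. For real $0<k\le n$ and $0<\varepsilon<1$, put*

$$\Delta=\frac{2AW^{3/2}}{\sqrt\varepsilon}\,\rho^k,\qquad B=\varepsilon+4T\left(\frac{(Cn/k)^k}{m}\right)^{c}+Te^{-cn}.$$

*Let $\mathcal R$ be the event of recall within T steps with weight bound W.*

*(a) Worst-case errors. There is a choice of errors with $|e_t|\le\Delta$ for which $\Pr(\mathcal R)\le B$.*

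*(b) Random errors. If the $e_t$ are independent with law $N(0,\sigma^2I/n)$, then $\Pr(\mathcal R)\le B+\Delta\sqrt{nT}/(2\sigma)$.*

*(c) No errors. Suppose $e_t=0$, g is 1-Lipschitz, $\Lambda\ge2$ and $\Delta\Lambda^T\le r$. Then the probability that $\mathcal R$ holds and F is Λ-Lipschitz is at most B.*

**Remark 1.** Regularity is unnecessary if the worst-case errors act on the hidden vector ζ. Part (a) then holds for every f with $f(0)=0$, using errors of Euclidean norm at most $W\rho^k$. This covers hard thresholds and all the generalized sigmoids of [3].

**Remark 2.** Positive semidefiniteness cannot be dropped. Take binary patterns, $m\le e^{\rho^2n/20}$, identity activations, and $K(x,x')=\mathbf 1\{\langle x,x'\rangle\ge\rho/2\}$. Hoeffding's inequality gives $S=I$ and $F(y)=\xi_1$ with probability tending to one. This network tolerates errors of the constant size r.

### 2.3 Nearly Orthogonal Features Cannot Be Located from a Cue

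Let π be the law of a pattern, and let $(\xi,y)$ be a pattern and its cue.

**Theorem 2.** *Let ψ and u be Borel maps into the unit ball of a separable Hilbert space, and put*

$$\kappa(\psi)=\iint\langle\psi(x),\psi(x')\rangle^2\,d\pi(x)\,d\pi(x').$$

*For binary or Gaussian patterns and every real $0<k\le n$,*

$$\Pr\big(|\langle\psi(\xi),u(y)\rangle|\ge\rho^k\big)\le4\Big(\kappa(\psi)\,(Cn/k)^k\Big)^c,$$

*where $C>0$ and $c\in(0,1]$ depend only on ρ.*

If ψ takes values in an orthonormal basis, it is a hash function and κ is its collision probability. Letting $k\to0$ gives a bound of the type in [12], with a weaker exponent. At the other extreme, the monomials of degree k on the cube have $\kappa=1/\binom nk$. By Lemma 3 below, their inner product at a typical cue is $(\rho+o(1))^k$ when $k=o(n)$.

### 2.4 A Matching Network

On binary vectors define

$$K_k(x,x')=\binom nk^{-1}\sum_{|I|=k}\ \prod_{l\in I}(n\,x_lx'_l).\tag{2}$$

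Take f to be the identity and $g(x)=n^{-1/2}\operatorname{sign}(x)$, with $\operatorname{sign}0=1$. All states are then binary.

**Theorem 3.** *Fix $0<\alpha_1<\alpha_2<1$ and $\theta\in(0,1)$. Let k be even, with $k\to\infty$ and $k=o(n)$. Store $m\le(n/k)^{(1-\theta)k}$ binary patterns in this network. There is $a>0$ such that, with probability tending to one, $\|S^{-1}\|\le2$ and the following holds for all i simultaneously.*

*Let $x_0$ be any binary vector with $\langle x_0,\xi_i\rangle\ge\alpha_2$ and $|\langle x_0,\xi_j\rangle|\le\alpha_1$ for all $j\ne i$. For all errors with $|e_t|\le\alpha_1^k$, every state $x_t$ with $t\ge1$ differs from $\xi_i$ in at most $e^{-ak}n$ coordinates.*

### 2.5 Capacity and Precision

**Corollary 1.** *Fix $\theta\in(0,1)$, and let $\sigma=\rho^k$ with $k\to\infty$ and $k=o(n)$.*

*(i) Suppose $m\ge(n/k)^{(1+\theta)k}$ and $\log(AW)=o(k)$. There is $a=a(\rho,\theta)>0$ such that, for every network in Theorem 1, some errors of norm at most σ make the probability of recall within $\min(m,e^n)^a$ steps tend to zero.*

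*(ii) Suppose $m\le(n/k)^{(1-\theta)k}$ and the patterns are binary. With probability tending to one, a network with $A=1$ and $W=2$ recalls in one step under all errors of norm at most σ. If $\rho>1/2$, it does so for every pattern and every cue within Hamming distance $(1-\rho)n/2$ of that pattern.*

Thus b bits of absolute precision, with $1\ll b\ll n$, give a binary capacity M with

$$\log M=(1+o(1))\,\frac{b}{\log_2(1/\rho)}\,\log\frac nb .$$

**Corollary 2.** *Consider the networks of Theorem 1 with independent errors $N(0,\sigma^2I/n)$.*

*(i) If $A,W,T,1/\sigma\le n^s$ for a fixed s, the recall probability tends to zero once $m\ge\exp(C'\log^2n)$, where $C'=C'(\rho,s)$. For binary patterns and $\sigma=1/n$, a load of $\exp(c'\log^2n)$ is attainable with $c'=c'(\rho)>0$.*

*(ii) For each $\gamma>0$ there is $a>0$ such that, if $m\ge e^{\gamma n}$ and $A,W,T,1/\sigma\le e^{an}$, the recall probability is at most $e^{-an}$ for large n. The same bound holds with no errors at all if g is 1-Lipschitz, F is Λ-Lipschitz with $\Lambda\ge2$, and $T\le an/\log\Lambda$.*

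### 2.6 Conclusions

A kernel memory stores arbitrarily many patterns, but the number it can retrieve at a fixed noise level is set by its precision. For random binary patterns, bounded weights and worst-case errors, one step with a polynomial kernel already attains the best exponent. Under independent Gaussian errors, exponential load requires an exponential value of at least one of A, W, T and $1/\sigma$.

Our bounds do not cover kernels fitted to the stored patterns. We have not determined the sharp constant for Gaussian patterns or for random errors, nor the best power of m in the time bound.

## Materials and Methods

### 3.1 The Influence of One Pattern

Let P be the orthogonal projection onto the span of $\varphi(\xi_2),\dots,\varphi(\xi_m)$, and put $\psi=(I-P)\varphi$. The first lemma uses the trace calculation familiar from randomly pivoted Cholesky factorization [17].

**Lemma 1.** $\mathbb E\,\kappa(\psi)\le1/m$.

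*Proof.* Let $\psi_s$ be the residual of φ after s independent patterns have been projected out. Put $C_s=\int\psi_s\otimes\psi_s\,d\pi$, so that $\kappa(\psi_s)=\|C_s\|_{HS}^2$.

For the next pattern ξ, let $v=\psi_s(\xi)/\|\psi_s(\xi)\|$, with $v=0$ if the residual vanishes. Then

$$C_{s+1}=(I-v\otimes v)\,C_s\,(I-v\otimes v),$$

so $\kappa(\psi_s)$ is nonincreasing in s. Since $\|\psi_s(\xi)\|\le1$,

$$\operatorname{tr}C_s-\operatorname{tr}C_{s+1}=\int\langle\psi_s(x),v\rangle^2d\pi(x)\ge\int\langle\psi_s(x),\psi_s(\xi)\rangle^2d\pi(x).$$

Take expectations and sum over $0\le s<m$. This gives $m\,\mathbb E\,\kappa(\psi_{m-1})\le\operatorname{tr}C_0\le1$. ∎

Let $F^\circ$ and $\zeta^\circ$ denote the map and hidden vector of the network that stores only $\xi_2,\dots,\xi_m$. We use a pseudoinverse if its Gram matrix is singular, and we set $\zeta^\circ_1=0$. Let G be the event $\|S^{-1}\|\le W$.

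**Lemma 2.** *There is a random variable D with $\mathbb E[D^2\mathbf 1_G]\le4A^2W^3$ such that, on G,*

$$|F(x)-F^\circ(x)|\le D\,|\langle\psi(\xi_1),\varphi(x)\rangle|\qquad\text{for all }x.$$

*Proof.* The j-th entry of $S(\zeta-\zeta^\circ)$ is $\langle\varphi(\xi_j),(I-P)\varphi(x)\rangle$, which vanishes for $j\ge2$. If w is the first column of $S^{-1}$, we obtain

$$\zeta(x)-\zeta^\circ(x)=\langle\psi(\xi_1),\varphi(x)\rangle\,w.\tag{3}$$

Both $\zeta^TS\zeta$ and $\zeta^{\circ T}S\zeta^\circ$ are squared norms of projections of $\varphi(x)$. Hence $|\zeta|,|\zeta^\circ|\le\sqrt W$ on G. Regularity gives

$$|f(s)-f(s')-a_0(s-s')|\le\tfrac A2\,|s-s'|\,(|s|+|s'|).$$

By (3) and the Cauchy–Schwarz inequality, the stated bound holds with

$$D=A\Big|\sum_jw_j\xi_j\Big|+A\sqrt W\Big(\sum_jw_j^2|\xi_j|^2\Big)^{1/2}.$$

Now sum $|\sum_jw_j\xi_j|^2$ over all m columns of $S^{-1}$ in place of w. On G the result is at most $W^2\sum_j|\xi_j|^2$, and the same is true of $\sum_jw_j^2|\xi_j|^2$. The patterns are exchangeable, G is symmetric, and $\mathbb E|\xi_j|^2=1$. So each of the two quantities, multiplied by $\mathbf 1_G$, has expectation at most $W^2$. Therefore $\mathbb E[D^2\mathbf 1_G]\le2A^2(W^2+W^3)\le4A^2W^3$. ∎

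### 3.2 Proof of Theorem 2

Let $p(x,y)$ be the joint density of a pattern and its cue with respect to $\pi\times\pi$. It is symmetric. The integral $\iint p^2$ equals $(1+\rho^2)^n$ in the binary case and $(1-\rho^2)^{-n}$ in the Gaussian case. In both cases,

$$\iint p^2\,d\pi\,d\pi\le(1-\rho^2)^{-n}.\tag{4}$$

Let U be the integral operator with kernel p. The hypercontractive theorems of Bonami and Nelson [18, Chapters 9–11] state that $\|Uh\|_{1+s}\le\|h\|_{1+\rho^2s}$ for $s\ge0$. Write $\|\cdot\|_{[\beta]}$ for the norm of $L^{1/(1-\beta)}(\pi)$. The inequality then reads

$$\|Uh\|_{[b]}\le\|h\|_{[b']},\qquad b'=\frac{\rho^2b}{1-(1-\rho^2)b},\qquad0\le b<1.\tag{5}$$

Put $\eta=\rho^k$. Let E be the set of pairs $(x,y)$ with $|\langle\psi(x),u(y)\rangle|\ge\eta$, and let q be its probability. We may assume $q>0$. Put $H=4/q$.

**Step 1. Remove points of small degree.** Delete all x for which the remaining part of E has conditional probability less than $q/4$ given $\xi=x$. Then do the same for y, and repeat countably many times.

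Each point is deleted at most once, so each side loses probability at most $q/4$ in total. The limit is a set $E'=E\cap(\Omega_1\times\Omega_2)$ of probability at least $q/2$. By continuity from above, its conditional probability given any surviving point, on either side, is at least $q/4$.

Let Q be the law of $(\xi,y)$ conditioned on $E'$, with marginals $Q_1$ and $Q_2$. Then $dQ_1/d\pi\le H$.

Consider the walk that alternates between $\Omega_1$ and $\Omega_2$ according to the conditional laws of Q. Each step acts on densities with respect to π as a positive linear operator L, and

$$\|Lh\|_1\le\|h\|_1,\qquad|Lh|\le H\,U|h|.\tag{6}$$

Fix an integer $\ell\ge1$. Let $h_x$ be the density of the walk after $2\ell$ steps from $x\in\Omega_1$.

**Step 2. Correlation persists along the walk.** Define a contraction $M:L^2(Q_1)\to L^2(Q_2)$ on vector-valued functions by

$$(Mv)(y)=\mathbb E_Q\big[\operatorname{sign}\langle\psi(\xi),u(y)\rangle\;v(\xi)\,\big|\,y\big].$$

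Then $\eta\le\mathbb E_Q\langle M\psi,u\rangle\le\|M\psi\|$. The spectral measure of $M^*M$ at ψ has mass at most one, so Hölder's inequality gives

$$\eta^{2\ell}\le\langle\psi,(M^*M)^\ell\psi\rangle_{L^2(Q_1)}.$$

The vector $((M^*M)^\ell\psi)(x)$ is the expectation of ψ at the end of the walk from x, multiplied by a product of signs. Taking absolute values and applying Cauchy–Schwarz, we get

$$\eta^{2\ell}\le H\int_{\Omega_1}\!\int|\langle\psi(x),\psi(x')\rangle|\,h_x(x')\,d\pi(x')\,d\pi(x)\le H\sqrt{\kappa(\psi)}\Big(\int_{\Omega_1}\|h_x\|_2^2\,d\pi(x)\Big)^{1/2}.\tag{7}$$

**Step 3. The walk spreads out.** Applying (5) and (6) directly would lose a factor H at every step. Interpolation reduces the total loss to a fixed power of H.

For $0<\beta\le1/2$, apply the Riesz–Thorin theorem to L with interpolation weight $\sqrt\beta$. The endpoints are the $L^1$ bound in (6) and the bound obtained from (5) and (6) with $b=\sqrt\beta$. This gives

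$$\|Lh\|_{[\beta]}\le H^{\sqrt\beta}\,\|h\|_{[\beta^+]},\qquad\beta^+=\frac{\rho^2\beta}{1-(1-\rho^2)\sqrt\beta}.\tag{8}$$

Set $\beta_0=1/2$ and $\beta_{j+1}=\beta_j^+$. Then

$$\frac{\beta_{j+1}}{\beta_j}\le\frac{\rho^2}{1-(1-\rho^2)/\sqrt2}<1.$$

Hence $C_1=\sum_j\sqrt{\beta_j}$ and $C_2=\prod_j(1-\sqrt{\beta_j})^{-1}$ are finite and depend only on ρ. Moreover $\beta_j\le C_2\rho^{2j}$.

Put $\beta=\beta_{2\ell-1}$. After one step from x, the density has $L^1$ norm 1 and $L^2$ norm at most $H\|p(x,\cdot)\|_2$. By Hölder's inequality, its $[\beta]$-norm is at most $(H\|p(x,\cdot)\|_2)^{2\beta}$. Applying (8) to the other $2\ell-1$ steps gives

$$\|h_x\|_2\le H^{C_1+1}\,\|p(x,\cdot)\|_2^{2\beta}.$$

Since $2\beta\le1$, Jensen's inequality and (4) yield

$$\int_{\Omega_1}\|h_x\|_2^2\,d\pi(x)\le H^{2C_1+2}\exp(C_3\rho^{4\ell}n),\tag{9}$$

where $C_3$ depends only on ρ.

**Step 4. Choose the length of the walk.** By (7) and (9),

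$$(q/4)^{2C_1+4}\le\kappa(\psi)\,\rho^{-4\ell k}\exp(C_3\rho^{4\ell}n).$$

Let ℓ be the least positive integer with $\rho^{4\ell}\le k/n$. Then $\rho^{-4\ell}\le\rho^{-4}n/k$. The theorem follows with $C=\rho^{-4}e^{C_3}$ and $c=1/(2C_1+4)$. ∎

### 3.3 Proof of Theorem 1

Define the comparison trajectory by

$$x^\circ_0=y,\qquad x^\circ_{t+1}=g\big(F^\circ(x^\circ_t)+e^\circ_t\big).$$

Here $e^\circ_t=0$ in parts (a) and (c), and the $e^\circ_t$ are independent $N(0,\sigma^2I/n)$ in part (b). On G, define

$$Z=\{x:|F(x)-F^\circ(x)|>\Delta\}.$$

Call a trajectory *exceptional* if it visits Z at a time $0\le t<T$, or comes within distance $2r$ of $\xi_1$ at a time $1\le t\le T$. We claim that

$$\Pr(G\text{ holds and }x^\circ\text{ is exceptional})\le B.\tag{10}$$

**Visits to Z.** Condition on $\xi_2,\dots,\xi_m$ and on the errors $e^\circ_t$. The law of $(\xi_1,y)$ is unchanged, ψ is fixed, and $\varphi(x^\circ_t)$ is a function of y. Theorem 2, Jensen's inequality and Lemma 1 give, for each t,

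$$\Pr\big(|\langle\psi(\xi_1),\varphi(x^\circ_t)\rangle|\ge\rho^k\big)\le4\big((Cn/k)^k/m\big)^c.$$

By Lemma 2 and Markov's inequality, the probability that G holds and $D>2AW^{3/2}/\sqrt\varepsilon$ is at most ε. If G holds and none of these events occurs, Lemma 2 shows that $x^\circ$ avoids Z before time T.

**Approaches to the pattern.** Given y, the vectors $x^\circ_t$ and $\xi_1$ are independent. Let ξ and $\xi'$ be independent samples from the law of $\xi_1$ given y. If both lie in a fixed ball of radius $2r$, then $|\xi-\xi'|^2\le1-\rho^2$.

On the other hand, $n|\xi-\xi'|^2$ is a sum of n independent nonnegative variables. Their common law depends only on ρ and has mean $2(1-\rho^2)$. By Chernoff's bound, every fixed ball of radius $2r$ therefore has conditional probability at most $e^{-cn}$, after decreasing c if necessary. A union bound over t proves (10).

**(a)** On G, choose $e_t=F^\circ(x_t)-F(x_t)$ when $x_t\notin Z$, and $e_t=0$ otherwise. If $x^\circ$ is not exceptional, then $x_t=x^\circ_t$ for all $t\le T$, and recall fails.

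For Remark 1, add $\zeta^\circ-\zeta$ to the hidden vector instead. By (3), this error has norm at most $W\rho^k$ as long as $|\langle\psi(\xi_1),\varphi(x^\circ_t)\rangle|<\rho^k$. This argument uses neither D nor regularity.

**(b)** Fix patterns satisfying G, and fix the cue. Let $\tilde F$ equal F outside Z and $F^\circ$ on Z. The trajectories driven by F and $\tilde F$ with the same errors agree up to their first visit to Z. So recall implies that the $\tilde F$-trajectory is exceptional.

We have $|\tilde F-F^\circ|\le\Delta$ everywhere. By the chain rule and data processing, the relative entropy between the laws of the T-step trajectories driven by $\tilde F$ and $F^\circ$ is at most $Tn\Delta^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\Delta\sqrt{nT}/(2\sigma)$. Average over the patterns and the cue, and apply (10).

**(c)** Suppose that G holds, F is Λ-Lipschitz and $x^\circ$ is not exceptional. Then

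$$|x_{t+1}-x^\circ_{t+1}|\le\Lambda|x_t-x^\circ_t|+\Delta.$$

Hence $|x_t-x^\circ_t|\le\Delta\Lambda^T\le r$ for $t\le T$. Since $|x^\circ_t-\xi_1|>2r$ for $1\le t\le T$, recall fails. ∎

### 3.4 Proof of Theorem 3

The kernel (2) is a normalized Krawtchouk polynomial $P_k(v)$ of the overlap $v=\langle x,x'\rangle$. Put $\omega=\sqrt{k/n}$.

**Lemma 3.** *If $\omega\le1/2$, then $|P_k(v)|\le(|v|+2\omega)^k$. If also $v\ge2\omega$, then $P_k(v)\ge(v-\omega)^k$.*

*Proof.* We have $P_0=1$ and $P_1=v$. Multiplying the sum defining $P_j$ by $\sum_ln\,x_lx'_l$ gives

$$nvP_j=(n-j)P_{j+1}+jP_{j-1}.$$

Let $b=(|v|+\omega)/(1-\omega^2)$, so that $\omega\le b\le|v|+2\omega$. Since $(|v|b+\omega^2)/(1-\omega^2)\le b^2$, induction gives $|P_j|\le b^j$ for $j\le k$.

Now let $v\ge2\omega$. If $j<k$ and $P_j/P_{j-1}\ge v-\omega\ge\omega$, the recurrence gives $P_{j+1}/P_j\ge v-\omega^2/\omega=v-\omega$. The lower bound follows by induction. ∎

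Call a quantity *negligible* if it is at most $(k/n)^{a'k}$ for some fixed $a'>0$ and all large n. Because $k\to\infty$ and $n/k\to\infty$, this property survives taking fixed positive powers and multiplying by fixed powers of n. A negligible quantity is $o(\alpha^k)$ for every fixed $\alpha>0$. With $N=\binom nk\ge(n/k)^k$, the ratio $m/N$ is negligible.

**Step 1. Small overlaps.** Let $\tau=(k/n)^{1/3}$. By Hoeffding's inequality, $|\langle\xi_i,\xi_j\rangle|\le\tau$ for all $i\ne j$, except with probability $m^2e^{-n\tau^2/2}$. For a binary state s, put

$$J(s)=\{j:\langle s,\xi_j\rangle^2>2\tau\},\qquad Y(s)=\sum_{j\notin J(s)}z_j(s)^2.$$

For fixed s, $Y(s)$ is a sum of m independent terms, each of mean at most $1/N$. By Lemma 3, each term is at most $b_0=(\sqrt{2\tau}+2\omega)^{2k}$, which is negligible. Therefore

$$\mathbb E\,e^{Y(s)/b_0}\le e^{2m/(Nb_0)}.$$

Markov's inequality and a union bound over the $2^n$ states show that, except with probability $e^{-n}$,

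$$\max_sY(s)\le2m/N+2nb_0.\tag{11}$$

The right side is negligible. Both failure probabilities remain negligible after multiplication by m, because $k\log(n/k)=o(n\tau^2)$.

**Step 2. The Gram matrix.** We use [19, Theorem 5.62]. It states that if $V_1,\dots,V_m$ are independent isotropic vectors of norm $\sqrt N$ in $\mathbb R^N$, with $m\le N$, and $S_{ij}=\langle V_i,V_j\rangle/N$, then

$$\mathbb E\|S-I\|\le C_0\Big(\log m\cdot\mathbb E\max_i\sum_{j\ne i}S_{ij}^2\Big)^{1/2}$$

for an absolute constant $C_0$.

The vectors of degree-k monomials in $\sqrt n\,\xi_i$ satisfy these hypotheses. On the events of Step 1, $\sum_{j\ne i}S_{ij}^2\le Y(\xi_i)$. In all cases this sum is at most m. So $\mathbb E\|S-I\|$ is negligible, and by Markov's inequality $\|S-I\|$ is negligible with probability tending to one.

It follows that $\|S^{-1}\|\le2$. Since $|z(s)|^2\le\|S\|\le2$, the difference $|\zeta(s)-z(s)|$ is negligible uniformly in s.

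**Step 3. Crosstalk from distant patterns.** Because k is even, replacing any $\xi_j$ by $-\xi_j$ changes neither $\zeta(s)$ nor $J(s)$. Condition on the pairs $\{\pm\xi_j\}$, so that the remaining signs are independent and uniform. Apply Hoeffding's inequality to each of the n coordinates and $2^n$ states. Except with probability $2n2^ne^{-2n}$,

$$\Big|\sum_{j\notin J(s)}\zeta_j(s)\,\xi_j\Big|\le2\sqrt n\,\Big(\sum_{j\notin J(s)}\zeta_j(s)^2\Big)^{1/2}\qquad\text{for all }s.$$

By (11) and Step 2, the right side is negligible.

**Step 4. Recall.** Let s satisfy the overlap conditions of the theorem for pattern i. Write $v_j=\langle s,\xi_j\rangle$ and $J=J(s)$. The Euclidean Gram matrix of the patterns in J has norm at most $1+\tau|J|$, so

$$2\tau|J|\le\sum_{j\in J}v_j^2\le1+\tau|J|.$$

Thus $|J|\le1/\tau$ and $\sum_{j\in J}v_j^2\le2$. For large n, every $j\in J$ has $|v_j|\ge2\omega$. Lemma 3 therefore gives

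$$\sum_{j\in J\setminus\{i\}}|z_j(s)|\le\sum_{j\in J\setminus\{i\}}4v_j^2(\alpha_1+2\omega)^{k-2}\le8(\alpha_1+2\omega)^{k-2}.$$

For an error with $|e|\le\alpha_1^k$, write $F(s)+e=\zeta_i(s)\xi_i+R$. Up to negligible terms,

$$\zeta_i(s)\ge(\alpha_2-\omega)^k,\qquad|R|\le\alpha_1^k+8(\alpha_1+2\omega)^{k-2}.$$

Each coordinate with the wrong sign contributes at least $\zeta_i(s)^2/n$ to $|R|^2$. The fraction of wrong coordinates is therefore at most $|R|^2/\zeta_i(s)^2\le e^{-ak}$, for some $a>0$ and all large n.

The new state is at distance $o(1)$ from $\xi_i$, so it again satisfies the overlap conditions. Induction on t completes the proof. ∎

### 3.5 Proofs of the Corollaries

*Corollary 1(i).* Apply Theorem 1(a) with $k'=(1+\theta/2)k$ in place of k and with $\varepsilon=1/k$. For large n we have $\Delta\le\sigma$. We also have $(Cn/k')^{k'}\le m^{1-\theta'}$ for some $\theta'=\theta'(\theta)\in(0,1)$. So $B\to0$ with $a=c\theta'/2$. ∎

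*Corollary 1(ii).* Choose $\alpha_1<\alpha_2<\rho$, and let $k'$ be the largest even integer with $\alpha_1^{k'}\ge\sigma$. If $\alpha_1$ is close enough to ρ, then $m\le(n/k')^{(1-\theta/2)k'}$ for large n, and Theorem 3 applies with degree $k'$.

Since $\log m=o(n)$, Hoeffding's inequality shows that the random cue meets the overlap conditions with probability tending to one. If $\rho>1/2$, take also $\alpha_1>1-\rho$. Every cue within Hamming distance $(1-\rho)n/2$ of $\xi_i$ then qualifies. Indeed, its overlap with $\xi_i$ is at least ρ, and its overlaps with the other patterns are at most $1-\rho+o(1)$ in absolute value. ∎

*Corollary 2(i).* Apply Theorem 1(b) with $\varepsilon=1/n$. Take k to be a multiple of $\log n$ large enough that $\Delta\sqrt{nT}/\sigma\le1/n$. Then $B\to0$ once $m\ge(Cn/k)^kn^{(s+1)/c}$, and this threshold is $\exp(O(\log^2n))$. Attainability follows from Corollary 1(ii) with error bound $2/n$, since $|e_0|\le2/n$ with probability tending to one. ∎

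*Corollary 2(ii).* Choose $\gamma'\in(0,1)$ with $(C/\gamma')^{\gamma'}\le e^{\gamma/2}$, and put $k=\gamma'n$ and $\varepsilon=e^{-2an}$. Then

$$\Delta\le2e^{7an/2}\rho^{\gamma'n},\qquad B\le e^{-2an}+4e^{(a-c\gamma/2)n}+e^{(a-c)n}.$$

For sufficiently small a, Theorem 1(b) gives the first statement. For the second, $\Lambda^T\le e^{an}$, so $T\le e^{an}$ and $\Delta\Lambda^T\le r$ for large n. Theorem 1(c) then applies. ∎
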